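# Efficient Estimation of a Copula Parameter with Bivariate Interval Censored Data under an Arbitrary Independent Monitoring Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Two event times follow a smooth, positively ordered, one-parameter copula model with unknown margins. Each is monitored on a random closed set of times. The two sets are recorded, are independent of the event times, and lie in a window on which the survival probabilities stay within known limits. We construct an estimator of the association parameter that is asymptotically normal and semiparametrically efficient, with an explicit standard error, for every monitoring law under which the parameter is identifiable. The visits need not be separated, finite in number, or smoothly distributed. The margins must have densities between known positive bounds, but need no further smoothness. A simpler estimator gives uniformly valid confidence intervals without the density assumption. We also show that the two-stage spline estimator of Wu and Gao can fail to converge at the parametric rate under the conditions of their consistency theorem.

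2020 Mathematics Subject Classification: 62N02, 62G20, 62H05.

Keywords and phrases: association parameter, bivariate interval censored data, calibration, copula model, non-separated monitoring times, semiparametric efficiency.

## 1. Introduction

An event time is interval censored when the subject's status is seen only at certain visits. One visit gives current status data, two give case 2 data, and a random number gives mixed case data. For a single event time, the basic likelihood theory is in Groeneboom and Wellner [6]. The analysis becomes much harder when two visits can be arbitrarily close. Geskus and Groeneboom [4] obtained efficient estimators of smooth functionals in this non-separated case, assuming smooth event and visit distributions.

With two event times, a main question is how strongly they are associated. An example is the shedding of cytomegalovirus in blood and in urine, analysed by Goggins and Finkelstein [5]. The usual approach assumes a parametric copula, estimates the margins separately, and inserts them into the joint likelihood. Shih and Louis [10] developed it for right censoring, Wang and Ding [16] for current status data, and Sun, Wang and Sun [11] for case 2 data.

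Wu and Gao [17] used splines in the first stage and proved consistency. Their simulations suggested asymptotic normality. They left open a normal limit theory with an easily computed standard error, and they proposed extending the method to other censoring patterns.

Two-stage estimators need not be efficient. Efficiency has been obtained by joint likelihood maximization, by Chen, Fan and Tsyrennikov [2] for complete data, and by Zhou, Hu and Sun [19], Zeng, Gao and Lin [18] and Sun and Ding [12] for interval censored data. The last three papers allow covariates, which we do not. Their theory assumes a fixed gap between visits and smoothness of the unknown components.

Such conditions restrict the visit process, which may mix scheduled dates, early returns and periods of continuous observation. It is not evident that they can be removed. Without smoothness, a semiparametric information bound can be positive and yet unattainable [8].

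We prove that in the copula model the bound is attainable whatever the law of the visit process. Our results assume a smooth ordered copula family, recorded monitoring times independent of the events, and known limits on the survival probabilities in the monitoring window.

1. If the marginal densities lie between known positive bounds, one estimator is efficient under every monitoring law that identifies the parameter. Its computation also yields its standard error.
2. Without the density assumption, an explicit one-step estimator is asymptotically normal at the parametric rate. This holds uniformly over margins and monitoring laws that give a fixed fraction of informative subjects.
3. The spline estimator of [17] need not have the parametric rate under the conditions of that paper.

The construction draws on several known ideas. Estimating functions that have mean zero given the complete data are central to van der Laan and Robins [13]. Choosing weights to balance variance against a computable imbalance goes back to survey calibration [3], and Hirshberg and Wager [7] use it to obtain efficient estimators of regression functionals. We also use sample splitting [9] and a version of the min–max formula of [1]. The new steps are a decomposition of the efficient score that holds under every monitoring law (Lemma 3), and a proof that its marginal parts can be calibrated in the sample using second moments alone (Lemma 4).

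Section 2 defines the estimators and Section 3 states the theorems. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Calibrated Semiparametric Estimation

### 2.1. Model and likelihood

Scale the monitoring window to $[0,1]$; it may begin after the time origin. Code events at or before its start as $0$ and events after its end as $2$. Then $T_1,T_2$ take values in $\mathbb X=[0,1]\cup\{2\}$. Let $F_j$ and $S_j=1-F_j$ be the marginal distribution and survival functions. We assume

$$P(T_1>s,T_2>t)=C_{\alpha_0}(S_1(s),S_2(t)).$$

We write $\dot C_\alpha$ for the derivative in $\alpha$, and $\partial_jC_\alpha$ for the derivative in the $j$th argument.

Let $\Pi=(\Pi_1,\Pi_2)$ be a pair of random closed, possibly empty, subsets of $[0,1]$. It is independent of $(T_1,T_2)$ and has an unknown law $G$. With $Y_j(t)=I(T_j>t)$, put

$$O_j=\big(\Pi,\{Y_j(t):t\in\Pi_j\}\big),\qquad O=(O_1,O_2).$$

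The data are $N$ independent copies of $O$. When both sets are finite, a subject's likelihood given $\Pi$ is the probability of the grid rectangle containing $(T_1,T_2)$.

Let $\pi_j(q)=\max(\Pi_j\cap[0,q])$ be the last visit up to time $q$. Terms in which it is undefined are omitted. By right continuity, $\Pi$ and the variables $Y_j(\pi_j(q))$, for dyadic $q\in[0,1]$, determine $O_j$.

Let $\dot\ell$ be the score of $O$ for $\alpha$. For bounded $a$ with $\int a\,dF_j=0$, let $L_ja$ be the score along the path $(1+\epsilon a)\,dF_j$. Let $\mathcal T$ be the closed span of these marginal scores in $L_2(P)$. The efficient score and information are

$$\ell^*=\dot\ell-\operatorname{proj}_{\mathcal T}\dot\ell,\qquad I^*=E\ell^{*2}.$$

All these scores have mean zero given $\Pi$, so $I^*$ is the same whether or not $G$ is known.

The procedure takes as inputs a compact interval $A$ of parameter values, a compact interval $J$ of survival probabilities, a reference probability measure $\nu$ on $\mathbb X$, and a constant $M\ge1$.

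### 2.2. Pilot estimation

Set aside two pilot samples of $m=\lceil N/\log N\rceil$ subjects each. The other $n=N-2m$ subjects form the main sample.

*Survival functions.* Use the first pilot sample. For dyadic $a\le b$ in $[0,1]$, let $\bar Y_j(a,b)$ be the average of $Y_{ij}(\pi_{ij}(b))$ over subjects whose set $\Pi_{ij}$ meets $[a,b]$. An empty average is zero. Define $\hat S_j(t)$ as the point of $J$ nearest to

$$\inf_{a\le t}\ \sup_{b\ge t}\ \bar Y_j(a,b). \tag{1}$$

*Association.* Let $(s_i,t_i)=(\max\Pi_{i1},\max\Pi_{i2})$. Let $\alpha^\circ$ minimize $|\Psi(\alpha)|$ over $A$, where

$$\Psi(\alpha)=\frac1m\sum_i\big\{Y_{i1}(s_i)Y_{i2}(t_i)-C_\alpha(\hat S_1(s_i),\hat S_2(t_i))\big\}.$$

The sum is over subjects in the second pilot sample with both sets non-empty.

*Densities.* Let $P_{\Pi_j}$ be conditional expectation under $\nu$ given the sets $\{x:x>t\}$, $t\in\Pi_j$. It is an orthogonal projection in $L_2(\nu)$, which averages a function over the gaps between visits. For subject $i$ we write $P_{ij}$. The value $(P_{ij}f)(T_{ij})$ is observed.

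Partition $\mathbb X$ into $\{0\}$, $\{2\}$ and $2^{\lfloor(\log_2m)/2\rfloor}$ equal subintervals of $(0,1]$. Among $\nu$-densities that are constant on these cells and take values in $[1/M,M]$, let $\tilde f_j$ minimize

$$\frac1m\sum_i\big\{\|P_{ij}f\|_\nu^2-2(P_{ij}f)(T_{ij})\big\}, \tag{2}$$

summed over the first pilot sample. Let $\tilde P$ be the law on $\mathbb X^2$ with survival copula $C_{\alpha^\circ}$ and marginal densities $\tilde f_1,\tilde f_2$. It is used only to evaluate variances.

### 2.3. Estimators of the association parameter

For a pair of visits $(s,t)$, define

$$R_{s,t}=Y_1(s)Y_2(t)-C-\partial_1C\,\{Y_1(s)-S_1(s)\}-\partial_2C\,\{Y_2(t)-S_2(t)\},$$

where $C=C_{\alpha_0}$ and its derivatives are evaluated at $(S_1(s),S_2(t))$. We regard $R_{s,t}$ as a function of $(T_1,T_2)$. Let $\hat R_{s,t}$ be the same function with $(\alpha^\circ,\hat S_1,\hat S_2)$ in place of the true values, and put

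$$\hat d_{s,t}=\dot C_{\alpha^\circ}(\hat S_1(s),\hat S_2(t)).$$

The simple estimator and its standard error are

$$\check\alpha=\alpha^\circ+\frac{\sum_i\hat R_i}{\sum_i\hat d_i},\qquad \check\sigma=\frac{(\sum_i\hat R_i^2)^{1/2}}{\sum_i\hat d_i}. \tag{3}$$

Here $\hat R_i=\hat R_{s_i,t_i}(T_{i1},T_{i2})$ and $\hat d_i=\hat d_{s_i,t_i}$. The sums are over the main sample, and both quantities are zero if a monitoring set is empty.

The efficient estimator gives each subject its own estimating function. Let $V_i$ be the set of pairs $(\pi_{i1}(q),\pi_{i2}(q'))$, where $q,q'\in[0,1]$ are multiples of $2^{-\lceil\log_2n\rceil}$. Call an array $\theta=(\mu_i,w_{i1},w_{i2})_{i\le n}$, with $w_{ij}\in L_2(\nu)$, *admissible* if

$$\sum_{(s,t)\in V_i}|\mu_i(s,t)|\le n^{1/7},\qquad P_{ij}w_{ij}=w_{ij},\qquad \int w_{ij}\,d\nu=0.$$

For such an array, put

$$\xi_i(x_1,x_2)=\sum_{V_i}\mu_i(s,t)\hat R_{s,t}(x_1,x_2)+w_{i1}(x_1)+w_{i2}(x_2),$$

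$$D(\theta)=\frac1n\sum_{i=1}^n\sum_{V_i}\mu_i(s,t)\hat d_{s,t},\qquad b_j=\frac1n\sum_{i=1}^nw_{ij}.$$

Let $\hat\theta$ minimize, to within $1/n$, the convex quadratic function

$$Q(\theta)=\frac1n\sum_{i=1}^n\operatorname{Var}_{\tilde P}(\xi_i)-2D(\theta)+n\big(\|b_1\|_\nu^2+\|b_2\|_\nu^2\big) \tag{4}$$

over admissible arrays. Choosing it from a countable dense family makes it a measurable function of the pilot samples and the monitoring sets. Define

$$\hat I=D(\hat\theta),\qquad \hat\alpha=\alpha^\circ+\frac1{n\hat I}\sum_{i=1}^n\hat\xi_i(T_{i1},T_{i2}). \tag{5}$$

Every summand is observed. The definitions in (3) and (5) may be completed arbitrarily when a denominator is not positive.

The last term in (4) is the calibration penalty. The functions $w_{ij}$ contribute the bias $\int b_j\,dF_j$. Since $b_j$ is known, this bias can be controlled without approximating a least favourable direction at any specified rate.

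## 3. Asymptotic Properties

We use the following conditions, in which $\mathbb U$ is either $(0,1)$ or $(0,1]$.

**(C1)** The parameter ranges over an open interval containing $A$. For $u,v\in\mathbb U$, the function $C_\alpha(u,v)$ is four times continuously differentiable in $(\alpha,u,v)$ and has a positive density. Moreover, $\dot C_\alpha>0$ on $(0,1)^2$.

**(C2)** $\alpha_0\in A$ and $S_j([0,1])\subset J\subset\mathbb U$ for $j=1,2$.

**(C3)** With positive probability, both monitoring sets are non-empty and $S_j(\max\Pi_j)<1$ for $j=1,2$.

**(C4)** Each $F_j$ has a $\nu$-density $f_j$ with $1/M\le f_j\le M$.

Condition (C3) is the only restriction on $G$, and it is necessary. If it fails, almost every subject has one event on which nothing random is observed, and the law of the data does not depend on $\alpha$.

**Theorem 1.** *Suppose (C1)–(C4) hold. Then $I^*>0$, $\hat I\to_pI^*$, and*

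$$\sqrt N(\hat\alpha-\alpha_0)=\frac1{I^*\sqrt N}\sum_{i=1}^N\ell^*(O^{(i)})+o_p(1),$$

*where $O^{(1)},\dots,O^{(N)}$ are the observations. Hence $\hat\alpha$ is regular and semiparametrically efficient, and $(n\hat I)^{1/2}(\hat\alpha-\alpha_0)$ is asymptotically standard normal.*

*In addition, $I^*\ge c\,E\dot\ell^2$, where $c>0$ depends only on the copula family, $A$ and $J$.*

**Remark 1.** The last inequality says that the cost of not knowing the margins is bounded by a factor that does not depend on the monitoring law.

Condition (C4) is not needed for valid inference at the parametric rate.

**Theorem 2.** *Suppose (C1) holds, and fix $\eta>0$. Consider all $(\alpha_0,F_1,F_2,G)$ that satisfy (C2) and*

$$P\big(\Pi_j\ne\emptyset\text{ and }S_j(\max\Pi_j)\le1-\eta,\ j=1,2\big)\ge\eta.$$

*Uniformly over this class, $\check\sigma=O_p(N^{-1/2})$ and*

$$\sup_x\big|P\{(\check\alpha-\alpha_0)/\check\sigma\le x\}-\Phi(x)\big|\to0,$$

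*where $\Phi$ is the standard normal distribution function.*

We finally consider the estimator of [17] for case 2 data. Take cubic splines on $k_N$ equal subintervals of $[0,1]$. Require the B-spline coefficients to lie in $[0,1]$ and to have successive differences at least $b_0/(4k_N)$, where $0<b_0\le1/4$ is fixed. Maximize each marginal likelihood over this sieve, and let $\hat\alpha_{\rm sp}$ maximize the resulting pseudo-likelihood.

**Theorem 3.** *Let $k_N\to\infty$ with $k_N=O(N^{1/4})$. There is a fixed Clayton model with $\alpha_0=1$, continuously differentiable margins and separated case 2 monitoring, such that*

$$N^{3/10}(\hat\alpha_{\rm sp}-\alpha_0)\quad\text{is not bounded in probability.}$$

*The model satisfies the conditions of Theorem 2 of [17] with smoothness index $p=1$. It also satisfies (C1)–(C4) above.*

**Remark 2.** The range of $k_N$ is the one allowed in [17] for $p=1$. In the example, the visit times for the two events are dependent in an irregular way. Theorem 3 does not exclude normality of $\hat\alpha_{\rm sp}$ under additional smoothness.

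## 4. Examples

### 4.1. Copulas and margins

The Clayton family with $\alpha>0$, and the Frank and Plackett families, satisfy (C1) with $\mathbb U=(0,1]$. For these, monitoring may begin at the time origin. The Gaussian family, and the Gumbel family with parameter greater than one, satisfy (C1) with $\mathbb U=(0,1)$. For these, the window must begin at a time when both event probabilities are positive.

For continuous event times, take $\nu$ proportional to Lebesgue measure on $[0,1]$ plus an atom at $2$. Add an atom at $0$ if the events can precede the window. Condition (C4) then bounds the ordinary densities on the window and the masses outside it. The densities may be discontinuous everywhere. A discrete $\nu$ covers discrete event times.

### 4.2. Monitoring schemes

Singletons $\Pi_j$ give current status data, and two-point sets give case 2 data. The visits may be common to both events, arbitrarily close, or drawn from a law with atoms and singular parts. Finite sets give mixed case data, with no moment condition on the number of visits. In these cases, (4) is a finite-dimensional convex quadratic program.

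Intervals $\Pi_j$ give right or doubly censored data, provided the censoring times are recorded for every subject, as under administrative censoring. The theorems also cover different schemes for the two events, and mixtures of schemes across subjects.

## 5. Discussion

Under (C1), (C2) and (C4), identifiability of the association parameter is enough for efficient estimation. No gap between visits and no smoothness of the visit distribution are required. Theorem 3 shows that the choice of estimator matters at this level of generality.

There are several limitations. The copula family must be correctly specified. Monitoring must be independent of the event times, and the schedule must be known even after an event has occurred. Theorem 1 concerns each fixed law and uses known density bounds, while Theorem 2 is uniform but does not claim efficiency. We have not studied finite sample performance. Extensions to covariates and to incompletely recorded schedules remain open.

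## Appendix

The letter $K$ stands for a finite constant whose value may change. The norm of $L_2(P)$ is written $\|\cdot\|$. For fixed $\Pi$, we regard a function of $O$ as a function on $\mathbb X^2$. We first prove four lemmas.

**Lemma 1.** *Assume (C1).*

*(a) Let $\alpha$ range over a compact set, and let $S_j([0,1])$ lie in a fixed compact interval in $\mathbb U$. Then $(T_1,T_2)$ has a density $\kappa$ with respect to $F_1\otimes F_2$, with $1/K\le\kappa\le K$. As a function of $\alpha$, $S_j(x_j)$ and $S_j(x_j-)$, the value $\kappa(x_1,x_2)$ has first and second derivatives bounded by $K$. Here $S_j(0-)=1$ and $S_j(2)=0$ are held fixed.*

*(b) Under (C2), the scores of Section 2.1 exist in quadratic mean, $|\dot\ell|\le K$, and*

$$E(\dot\ell\mid O_j)=0,\quad E(L_ja\mid O_{3-j})=0,\quad E(L_ja\mid O_j)=E\{a(T_j)\mid O_j\}, \tag{6}$$

$$\|L_ja\|\le K\,\|E\{a(T_j)\mid O_j\}\|. \tag{7}$$

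*For $(s,t)\in\Pi_1\times\Pi_2$,*

$$E(R_{s,t}\mid\Pi)=E(R_{s,t}L_ja\mid\Pi)=0,\quad E(R_{s,t}\dot\ell\mid\Pi)=\dot C_{\alpha_0}(S_1(s),S_2(t)). \tag{8}$$

**Proof.** By the quantile transformation, $\kappa(x_1,x_2)$ is the average of the copula density over $\prod_j[S_j(x_j),S_j(x_j-)]$. Averaging over a degenerate interval means evaluation. When $\mathbb U=(0,1]$, enlarge the compact interval to contain $1$.

Each interval in the product either lies in the compact interval, or is one of $[0,S_j(1)]$ and $[S_j(0),1]$ with length bounded below. In the second case, integrate that coordinate explicitly. For example, $\kappa(x_1,2)$ for $0<x_1\le1$ is an average over $u$ of $\partial_1C_\alpha(u,S_2(1))/S_2(1)$. In every case we obtain an average of a positive, twice continuously differentiable function on a compact set. This proves (a).

The complete-data scores are therefore $\partial_\alpha\log\kappa$ and $a(T_j)+B_ja$, where $B_ja$ is the derivative of $\log\kappa$ along the marginal path. By (a), $|B_ja|\le K\int|a|\,dF_j$. The observed scores are their conditional expectations given $O$ [14, Section 25.5]. The law of $O_j$ depends only on $F_j$ and $G$, which gives (6).

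Fix $\Pi$, and let $a_\Pi(T_j)=E\{a(T_j)\mid O_j\}$. The paths generated by $a$ and $a_\Pi$ have the same survival function on $\Pi_j$. They therefore give the same law of $O$ given $\Pi$, and the same score. Thus $E\{(L_ja)^2\mid\Pi\}\le K\int a_\Pi^2\,dF_j$, which proves (7).

For (8), hold the function $R_{s,t}$ fixed and differentiate its expectation along each path. Along a marginal path, the derivative of the product term cancels that of the linear terms. ∎

For a subject in the main sample, put

$$e_i=|\alpha^\circ-\alpha_0|+\sum_{j=1}^2\sup_{t\in\Pi_{ij}}|\hat S_j(t)-S_j(t)|,$$

with an empty supremum equal to zero.

**Lemma 2.** *(a) Under (C1)–(C3), $n^{-1}\sum_ie_i^2=O_p(m^{-2/3})$. This holds uniformly over the class in Theorem 2.*

*(b) If (C4) also holds, the density of $\tilde P$ with respect to the true law of $(T_1,T_2)$ lies in $[1/K,K]$. Let $r(O)$ be the corresponding likelihood ratio of $O$ given $\Pi$. Then $E(|r-1|\mid\text{pilots})\to_p0$.*

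**Proof.** (a) Fix one margin and omit its index. Let $\Pi$ be a monitoring set independent of the pilots. Consider $B=[a_0,b_0]$, with $b_0$ dyadic and $S(a_0)-S(b_0)\le\epsilon\le1$.

Suppose $\Pi$ meets $B$. Put $t^*=\max(\Pi\cap B)$, and let $Z$ be the number of sets in the first pilot sample that meet $[t^*,b_0]$. Order the pilot subjects by decreasing $\pi_i(b_0)$. For $a\le t^*$, the subjects in the average $\bar Y(a,b_0)$ form an initial segment of length at least $Z$. Also $Y_i(\pi_i(b_0))\ge I(T_i>b_0)$.

Given all the monitoring sets, these last indicators are independent Bernoulli variables with mean $S(b_0)$. Taking $b=b_0$ in (1) and using the maximal form of Hoeffding's inequality, we find that

$$\hat S(t)<S(t)-2\epsilon\quad\text{for some }t\in\Pi\cap B$$

has conditional probability at most $\exp(-2Z\epsilon^2)$.

The $m+1$ monitoring sets are exchangeable, so $P(\Pi\cap B\ne\emptyset,\ Z\le z)\le(z+1)/(m+1)$. Summation by parts bounds the unconditional probability by

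$$\frac1{m+1}\sum_{z\ge0}e^{-2z\epsilon^2}\le\frac K{m\epsilon^2}.$$

The opposite deviation is treated in the same way. Use $\min(\Pi\cap B)$, take $a=a_0$ in (1), order subjects by their first visit in $[a_0,1]$, and bound their responses by $I(T_i>a_0)$. The point $a_0$ need not be dyadic. The pilot sets are closed and finite in number, so moving $a_0$ slightly to the left changes none of these averages.

By right continuity, each set $\{t\in[0,1]:(k-1)\epsilon<S(t)\le k\epsilon\}$ is an increasing union of intervals of the form $B$. There are at most $2/\epsilon$ non-empty such sets. Hence

$$P\Big(\sup_{t\in\Pi}|\hat S(t)-S(t)|>2\epsilon\Big)\le\frac K{m\epsilon^3}.$$

Integration gives $E\sup_\Pi|\hat S-S|^2\le Km^{-2/3}$.

It follows that $\Psi(\alpha_0)=O_p(m^{-1/3})$ and that $\inf_A(-\Psi')\ge\gamma-o_p(1)$, where

$$\gamma=E\Big[I(\Pi_1,\Pi_2\ne\emptyset)\min_{\alpha\in A}\dot C_\alpha\big(S_1(\max\Pi_1),S_2(\max\Pi_2)\big)\Big]>0.$$

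Since $|\Psi(\alpha^\circ)|\le|\Psi(\alpha_0)|$, we obtain $\alpha^\circ-\alpha_0=O_p(m^{-1/3})$. In the class of Theorem 2, $\gamma$ is bounded below, so all these bounds are uniform.

(b) The expectation of (2) equals $E\|P_{\Pi_j}(f-f_j)\|_\nu^2$ up to a constant. Its summands are bounded and Lipschitz in $f$ for the supremum norm. The sieve has a $1/m$-net whose logarithmic size is $O(\sqrt m\log m)$. Hoeffding's inequality therefore shows that (2) differs from its expectation by $o_p(1)$, uniformly on the sieve.

The cell averages of $f_j$ belong to the sieve and converge to $f_j$ in $L_2(\nu)$. Consequently

$$\int\|P_{\Pi_j}(\tilde f_j-f_j)\|_\nu^2\,dG\to_p0. \tag{9}$$

Every density with values in $[1/M,M]$ is at least $M^{-2}f_j$. Its survival function on $[0,1]$ thus lies in a fixed compact interval in $\mathbb U$, and Lemma 1(a) applies. This gives the bounds on the density of $\tilde P$. It also shows that the joint law is Lipschitz in total variation as a function of $\alpha$ and of the marginal densities in $L_1(\nu)$.

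For fixed $\Pi$, replacing the marginal densities by their projections under $P_{\Pi_j}$ does not change the law of $O$. Hence

$$E(|r-1|\mid\Pi,\text{pilots})\le K\Big(|\alpha^\circ-\alpha_0|+\sum_j\|P_{\Pi_j}(\tilde f_j-f_j)\|_\nu\Big).$$

Now apply (9). ∎

Let $H=\{h\in L_2(\nu):\int h\,d\nu=0\}$. Let $\mathcal N_j$ consist of the $H$-valued functions $w=w(\Pi)$ such that

$$P_{\Pi_j}w=w,\qquad E\|w\|_\nu^2<\infty,\qquad Ew=0\ \text{ in }H.$$

We identify $w$ with the observed variable $w(\Pi)(T_j)$.

**Lemma 3.** *Under (C1), (C2) and (C4), $\ell^*$ lies in the closed span $\mathcal V$ of*

- *the square integrable functions of $\Pi$;*
- *the spaces $\mathcal N_1$ and $\mathcal N_2$;*
- *the variables $g(\Pi)R_{\pi_1(q),\pi_2(q')}$, with $g$ bounded and $q,q'$ dyadic.*

**Proof.** Since $\ell^*\perp\mathcal T$, it suffices to show that $\mathcal V^\perp\subset\mathcal T$. Let $\zeta$ be a square integrable function of $O$ orthogonal to $\mathcal V$. Put $\zeta_j=E(\zeta\mid O_j)$.

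Project $\zeta_j$ on the closure of the variables $E\{a(T_j)\mid O_j\}$, with $a$ bounded and centred. Call the residual $v(\Pi,T_j)$. It has mean zero and is orthogonal to every bounded function of $T_j$. By independence and (C4), $E\|v(\Pi,\cdot)\|_\nu^2<\infty$ and $Ev(\Pi,x)=0$ for $\nu$-almost every $x$.

Thus $v-\int v\,d\nu\in\mathcal N_j$, and so $v\in\mathcal V$. It follows that $\|v\|^2=E\zeta_jv=E\zeta v=0$.

We can therefore choose bounded centred $a_k$ with $E\{a_k(T_j)\mid O_j\}\to\zeta_j$. By (7), $L_ja_k$ converges to some $\tau_j\in\mathcal T$. By (6), the variable $\zeta'=\zeta-\tau_1-\tau_2$ has conditional mean zero given $O_1$, and also given $O_2$. By (8), it is orthogonal to every $g(\Pi)R_{\pi_1(q),\pi_2(q')}$.

Given $\Pi$, the variable $\zeta'$ is consequently orthogonal to constants, to each $Y_j(\pi_j(q))$, and to each product $Y_1(\pi_1(q))Y_2(\pi_2(q'))$. These are the indicators of a countable family of events that is closed under intersection and generates the observed $\sigma$-field. Hence $\zeta'=0$ and $\zeta\in\mathcal T$. ∎

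The sample mean of an element of $\mathcal N_j$ has norm of order $n^{-1/2}$. The next lemma shows that a negligible adjustment reduces it to $o_p(n^{-1/2})$, while keeping each function observable.

**Lemma 4.** *Let $(P_i,w_i)$ be independent and identically distributed, where $P_i$ is an orthogonal projection on a separable Hilbert space. Suppose $P_iw_i=w_i$, $Ew_i=0$ and $E|w_i|^2<\infty$. Then there are $w_1',\dots,w_n'$, depending only on these $n$ pairs, with $P_iw_i'=w_i'$ and*

$$\frac1n\sum_iE|w_i'-w_i|^2\to0,\qquad \frac1nE\Big|\sum_iw_i'\Big|^2\to0.$$

**Proof.** Put $\Gamma=EP_1$, $\lambda=n^{-1/4}$, $y_i=(\Gamma+\lambda)^{-1}w_i$ and $\bar y=n^{-1}\sum_iy_i$. Define

$$w_i'=w_i-P_i\bar y.$$

The first assertion follows from $E|\bar y|^2\le E|w_1|^2/(n\lambda^2)$. For the second, write

$$\frac1{\sqrt n}\sum_iw_i'=\sqrt n\,\lambda\bar y-n^{-3/2}\sum_{i,k}(P_i-\Gamma)y_k. \tag{10}$$

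If $\Gamma a=0$, then $E|P_1a|^2=0$, so $\langle w_1,a\rangle=\langle w_1,P_1a\rangle=0$ almost surely. By separability, $w_1\perp\ker\Gamma$ almost surely. The first term of (10) has second moment $E|\lambda(\Gamma+\lambda)^{-1}w_1|^2$. This tends to zero by the spectral theorem and dominated convergence.

In the double sum, each term has second moment at most $\lambda^{-2}E|w_1|^2$. Two off-diagonal terms are orthogonal unless their unordered index pairs agree, because $E(P_i-\Gamma)=0$ and $Ey_k=0$. The off-diagonal sum thus has second moment $O(n^2\lambda^{-2})$. The triangle inequality gives the same bound for the diagonal sum. The last term of (10) therefore has second moment $O(n^{-1}\lambda^{-2})$, which tends to zero. ∎

**Proof of Theorem 1.** By (8) at the last visits and (C3), $\ell^*$ has a positive inner product with a bounded variable. Hence $I^*>0$.

For $\tau=L_1a_1+L_2a_2$, (6) and (7) give $\|L_ja_j\|\le K\|\dot\ell-\tau\|$. Thus $\|\dot\ell\|\le(1+2K)\|\dot\ell-\tau\|$. Taking the infimum over $\tau$ proves the information inequality.

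*Step 1: comparison of covariances.* For arrays of functions on $\mathbb X^2$, write

$$\langle\xi,\zeta\rangle_n=\frac1n\sum_i\operatorname{Cov}(\xi_i,\zeta_i),\qquad \langle\xi,\zeta\rangle_\sim=\frac1n\sum_i\operatorname{Cov}_{\tilde P}(\xi_i,\zeta_i).$$

The first covariance is under the true law of the event times, with the pilots and monitoring sets fixed. A function of $O$, such as $\ell^*$, defines an array by inserting each subject's monitoring sets. By Lemma 2(b), the two seminorms are equivalent.

Suppose $\xi_i$ is observable for subject $i$, and centre it under the true law. With expectations over that subject's event times,

$$\operatorname{Cov}_{\tilde P}(\xi_i,\ell^*)-\operatorname{Cov}(\xi_i,\ell^*)=E\{\xi_i\ell^*(r-1)\}-E(\xi_ir)\,E\{\ell^*(r-1)\}.$$

Lemma 2(b) and truncation of $\ell^*$ give $E\{\ell^{*2}(r-1)^2\mid\text{pilots}\}\to_p0$. By the Cauchy–Schwarz and Markov inequalities,

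$$|\langle\xi,\ell^*\rangle_\sim-\langle\xi,\ell^*\rangle_n|\le o_p(1)\,\|\xi\|_n, \tag{11}$$

uniformly over observable arrays. In particular, $\|\ell^*\|_\sim^2\to_pI^*$.

*Step 2: expansion of the criterion.* For admissible $\theta$, put

$$\beta^2=n\sum_j\|b_j\|_\nu^2,\qquad \Delta(\theta)^2=\|\xi-\ell^*\|_\sim^2+\beta^2.$$

Let $\xi^0$ be the array $\xi$ with $R$ in place of $\hat R$. On $V_i$, both $|\hat R_{s,t}-R_{s,t}|$ and $|\hat d_{s,t}-\dot C_{\alpha_0}(S_1(s),S_2(t))|$ are at most $Ke_i$. Since $n^{1/7}m^{-1/3}\to0$, Lemma 2(a), (6) and (8) give

$$\|\xi-\xi^0\|_n=o_p(1),\qquad D(\theta)=\langle\xi^0,\dot\ell\rangle_n+o_p(1), \tag{12}$$

uniformly in $\theta$.

Fix $\delta>0$. Choose $\tau=L_1a_1+L_2a_2$ with $\|\dot\ell-\ell^*-\tau\|<\delta$. By (6) and (8),

$$|\langle\xi^0,\tau\rangle_n|=\Big|\sum_j\int b_ja_j\,dF_j\Big|\le K_\tau\,\beta/\sqrt n.$$

By the law of large numbers,

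$$|\langle\xi^0,\dot\ell-\ell^*-\tau\rangle_n|\le\{\delta+o_p(1)\}\|\xi^0\|_n.$$

As $\delta$ is arbitrary, these bounds together with (11) and (12) imply

$$\sup_\theta\frac{|D(\theta)-\langle\xi,\ell^*\rangle_\sim|}{1+\Delta(\theta)}\to_p0. \tag{13}$$

Completing the square in (4), we obtain, uniformly in $\theta$,

$$Q(\theta)+I^*=\Delta(\theta)^2+o_p(1)\{1+\Delta(\theta)\}. \tag{14}$$

*Step 3: the minimizer.* By Lemma 3, $\ell^*$ is within $\delta$ in $L_2(P)$ of a variable

$$g_0(\Pi)+\sum_{q,q'}g_{q,q'}(\Pi)R_{\pi_1(q),\pi_2(q')}+w_1+w_2,$$

where the sum is finite, the $g_{q,q'}$ are bounded, and $w_j\in\mathcal N_j$. The term $g_0$ does not affect the seminorms. For large $n$, the coefficients $g_{q,q'}$ define admissible weights $\mu_i$.

Apply Lemma 4 in $H$ to each $w_j$, with the projections $P_{ij}$. Using (12), we get an admissible array with $\Delta\le K\delta+o_p(1)$. Hence $\inf_\theta\Delta(\theta)\to_p0$.

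By (14), $Q(\hat\theta)+I^*\le o_p(1)$. Applying (14) at $\hat\theta$ then gives $\Delta(\hat\theta)\to_p0$. With (13), this yields

$$\|\hat\xi-\ell^*\|_n\to_p0,\qquad \sqrt n\,\|\hat b_j\|_\nu\to_p0,\qquad \hat I\to_pI^*. \tag{15}$$

*Step 4: the one-step expansion.* Let $\mathcal G$ be generated by the pilots and all monitoring sets. The functions $\hat\xi_i$ are $\mathcal G$-measurable, and the event times in the main sample are independent of $\mathcal G$. For any pair of visits $(s,t)$ of subject $i$, a Taylor expansion of $C$ at the pilot values gives

$$E\{\hat R_{s,t}(T_{i1},T_{i2})\mid\mathcal G\}=\hat d_{s,t}(\alpha_0-\alpha^\circ)+O(e_i^2). \tag{16}$$

Therefore

$$\frac1n\sum_iE\{\hat\xi_i(T_{i1},T_{i2})\mid\mathcal G\}=\hat I(\alpha_0-\alpha^\circ)+\sum_j\int\hat b_j\,dF_j+O_p(n^{1/7}m^{-2/3}).$$

The last two terms are $o_p(n^{-1/2})$, by (15), (C4) and $2/3-1/7>1/2$.

The conditionally centred average of the $\hat\xi_i$ differs from the main-sample average of $\ell^*$ by a variable with conditional mean zero and conditional variance $\|\hat\xi-\ell^*\|_n^2/n=o_p(1/n)$. Substitution in (5) gives

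$$\hat I(\hat\alpha-\alpha_0)=\frac1n\sum_{i=1}^n\ell^*(O^{(i)})+o_p(n^{-1/2}).$$

Since $m/N\to0$, including the pilot subjects changes the normalized sum by $o_p(1)$. This proves the stated expansion. Regularity and efficiency follow from [14, Lemma 25.23]. ∎

**Proof of Theorem 2.** Let $R_i$ and $d_i$ be the true-parameter versions of $\hat R_i$ and $\hat d_i$. They are uniformly bounded, and $Ed_i$ is bounded below over the class. By (8), $(Ed_i)^2\le ER_i^2\,E\dot\ell^2$. Since $|\dot\ell|\le K$, $ER_i^2$ is also bounded below.

We have $|\hat R_i-R_i|+|\hat d_i-d_i|\le Ke_i$. Lemma 2(a), (16) and a conditional variance bound give

$$\frac1n\sum_i\hat R_i=\frac1n\sum_iR_i+(\alpha_0-\alpha^\circ)\frac1n\sum_i\hat d_i+O_p\big(m^{-2/3}+n^{-1/2}m^{-1/3}\big).$$

The averages of $\hat d_i$ and $\hat R_i^2$ differ from $Ed_i$ and $ER_i^2$ by $o_p(1)$. All these statements are uniform over the class, and none uses (C4). The result follows from the Berry–Esseen theorem for the bounded, centred variables $R_i$. ∎

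**Proof of Theorem 3.** Write $k=k_N$.

*Step 1: the margins.* For an interval $I\subset[0,1]$, let $\rho_{k,I}(F)$ be the $L_1(I)$-distance from $F$ to the piecewise cubic functions on the knot intervals. The functions $k^{-1}\sin(2\pi kt)$ are bounded in $C^1[0,1]$. By scaling, their distance is at least $c_I/k$ for large $k$, with $c_I>0$.

The continuous seminorms $k^{6/5}\rho_{k,I}$ are therefore not uniformly bounded on the unit ball of $C^1[0,1]$. By the Banach–Steinhaus theorem, a residual set of functions $F$ satisfies

$$\sup_N k_N^{6/5}\rho_{k_N,I}(F)=\infty\quad\text{for every non-degenerate rational interval }I. \tag{17}$$

On $[0,1]$, take $F_2(t)=(1+t)/3$. Choose $F_1$ satisfying (17), with $|F_1-F_2|$ and $|F_1'-F_2'|$ at most $1/12$.

Let $\mathcal D=\{(u,v):1/4\le u,\ u+1/8\le v\le3/4\}$. Let $G_0$ be the equal mixture of the uniform laws on $\mathcal D$ and on its edge $v=u+1/8$. The visit pairs $x$ and $y$ for the two events will have law

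$$\{1+g(x)h(y)\}\,G_0(dx)\,G_0(dy), \tag{18}$$

where $g,h$ are continuous and $G_0$-centred, $|g|\le1/2$ and $|h|\le1$.

The visits are separated and interior to $[0,1]$. Their marginal densities are bounded below on $[1/4,5/8]$ and $[3/8,3/4]$. Every sieve function has derivative at least $b_0/4$. So all marginal and joint cell probabilities are bounded below, uniformly over the sieve and for $\alpha$ near $1$. The information for $\alpha$ is positive. Thus the conditions of [17] hold for every law (18). So do (C1)–(C4), with $J=[1/4,3/4]$, $M=2$ and $\nu$ the equal mixture of Lebesgue measure and the two atoms.

*Step 2: the first stage.* Let $F_N^*$ maximize the expected marginal log-likelihood of the first event over the sieve. It does not depend on $g$ or $h$. Use the seminorm

$$|F|_0^2=\int\{F(u)^2+F(v)^2\}\,dG_0.$$

The spline whose coefficients are the values of $F_1$ at the Greville points belongs to the sieve, and is uniformly within $K/k$ of $F_1$. Kullback–Leibler divergence from $F_1$ is comparable to squared $|\cdot|_0$-distance on the sieve. Hence $e=F_N^*-F_1$ satisfies $|e|_0\le K/k$. The linear function $F_2$ belongs to the sieve.

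The sieve is convex, and the expected log-likelihood is strongly concave on it. The log-likelihood is a sum of three Lipschitz functions of linear forms in $k+3$ coefficients. Symmetrization and contraction bound its expected empirical fluctuation on a ball of radius $\delta$ by $K\delta(k/N)^{1/2}$. The rate theorem for sieve estimators [15, Theorem 3.4.1] gives

$$|\hat F_1-F_N^*|_0+|\hat F_2-F_2|_0=O_p\big((k/N)^{1/2}\big)=O_p(N^{-3/8}). \tag{19}$$

*Step 3: sensitivity of the second stage.* Let $z_N(x,y)$ be the conditional mean, given the visits, of the score for $\alpha$ evaluated at $(1,F_N^*,F_2)$. For $x=(u,v)$, Taylor expansion gives

$$z_N(x,y)=\beta_1(x,y)e(u)+\beta_2(x,y)e(v)+O\{e(u)^2+e(v)^2\}. \tag{20}$$

Let $a>b$ be the values of $S_1$ at $x$, and $c>d$ those of $S_2$ at $y$. Summing over the nine cell probabilities $p$,

$$\beta_1=\sum\dot p\,\partial_a\log p,\qquad \beta_2=\sum\dot p\,\partial_b\log p.$$

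We claim that one of these functions varies with $y$ at some interior point $x$ of $\mathcal D$. Otherwise, by analyticity, both are free of $(c,d)$ throughout $1>a>b>0$, $1>c>d>0$. Letting $c,d\to1$ removes all information on the second event, and shows that both functions vanish.

Now let $b\to a$ and $d\to c$ in $\beta_1+\beta_2$. The vanishing cells contribute zero in the limit, because $(\partial_a+\partial_b)\log p$ stays bounded and $\dot p\to0$. With $C=C_1(a,c)=ac/(a+c-ac)$, the four remaining cells give

$$\dot C_1(a,c)\,\partial_a\log\frac{C(1-a-c+C)}{(a-C)(c-C)}=\dot C_1(a,c)\,\partial_a\log\Big(\frac1a+\frac1c\Big)\ne0.$$

This contradiction proves the claim.

Suppose it is $\beta_1$ that varies; the other case is the same with $u$ and $v$ exchanged. We can fix $h$ so that the continuously differentiable functions

$$\bar\beta_j(x)=\int\beta_j(x,y)h(y)\,G_0(dy)$$

have $\bar\beta_1\ne0$ on a closed rational rectangle $I\times I'$ inside $\mathcal D$.

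*Step 4: choice of the monitoring law.* Suppose that $\hat\alpha_{\rm sp}-1=O_p(N^{-3/10})$ for every $g$ allowed in (18). The score equation and the bounded derivative in $\alpha$ show that the empirical mean score at $(1,\hat F_1,\hat F_2)$ is $O_p(N^{-3/10})$.

These scores are Lipschitz functions of bounded monotone functions. Their empirical and population means therefore differ by $O_p(N^{-1/2})$, uniformly over the sieve [15, Theorems 2.7.5 and 2.14.2]. With (19), this gives

$$\iint z_N(x,y)\{1+g(x)h(y)\}\,G_0(dx)\,G_0(dy)=O(N^{-3/10})$$

for every allowed $g$.

Put $Z_N(x)=\int z_N(x,y)h(y)\,G_0(dy)$ and $c_N=\int Z_N\,dG_0=O(1/k)$. Subtract the case $g=0$, and apply the Banach–Steinhaus theorem on the space of centred continuous functions. We obtain

$$\int|Z_N-c_N|\,dG_0=O(N^{-3/10}).$$

Insert (20), divide by $\bar\beta_1$, and average over $v\in I'$. Then $e$ is within $O(N^{-3/10}+k^{-2})$ in $L_1(I)$ of the function

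$$u\longmapsto\frac1{|I'|}\int_{I'}\frac{c_N-\bar\beta_2(u,v)e(v)}{\bar\beta_1(u,v)}\,dv.$$

This function has Lipschitz constant $O(1/k)$, so it is within $O(k^{-2})$ of a step function on the knot intervals. Since $F_1=F_N^*-e$ and $k=O(N^{1/4})$,

$$\rho_{k,I}(F_1)=O(N^{-3/10}+k^{-2})=O(k^{-6/5}).$$

This contradicts (17). Hence, for some fixed $g$, the sequence $N^{3/10}(\hat\alpha_{\rm sp}-1)$ is not bounded in probability. ∎
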